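# Sliced Spherical Designs of Optimal Order for Distributively Stored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed weighted least squares on the sphere $\mathbb S^d$ uses one quadrature rule on each local server, and its batch counterpart uses another on the pooled data. This paper asks whether the pooled rule can be the average of the local rules with no loss of degree. For $d\ge2$ it can, even with equal weights. Whenever $n_j\ge C_dt^d$ for all $j$ and $n_1+\dots+n_m\ge C_dT^d$, there are disjoint quasi-uniform spherical $t$-designs of sizes $n_1,\dots,n_m$ whose union is a quasi-uniform spherical $T$-design. Both conditions are necessary up to the constant, which does not depend on the number of servers. The proof combines discrepancy rounding along a space-filling curve with an expander graph.

## 1 Introduction

Measurements of a field on the sphere are often taken at prescribed sites and kept by many separate owners. Feng, Lin and Zhou [1] fit such data by distributed weighted regularized least squares (DWRLS): each server solves a least squares problem weighted by its own quadrature rule, and the solutions are averaged. Their benchmark is the same method on the pooled data, weighted by a different rule. Local rules play the same role in [2, 3].

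A server with $n$ sites can support a rule of degree about $n^{1/d}$, and $m$ such servers together can support degree about $(mn)^{1/d}$. The average of the local rules, however, is only guaranteed the smaller degree. We ask whether the sites can be chosen to avoid this loss: *can every server hold a spherical design of optimal order while the union is also a spherical design of optimal order?*

The difficulty is a conflict of scales. The method of Bondarenko, Radchenko and Viazovska [5, 6] makes a server exact by moving its points through distances of order $n^{-1/d}$. The union must be arranged at the much finer scale $(mn)^{-1/d}$. Conversely, correcting the union destroys the exactness of the servers.

Our affirmative answer rests on two observations. First, while sites are represented by probability densities, exactness is a linear condition. We shrink the densities to points, half of them at a time, and let the other half keep every server exact. Beck–Fiala rounding [12] keeps the total effect on the union small. Second, if sites of different servers nearly touch according to an expander graph, then the local and global conditions are uniformly independent. The remaining error can then be removed by a small displacement.

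Section 2 introduces sliced designs. Section 3 states the main results and compares them with earlier work. Section 4 develops the rounding approach, and Section 5 proves the theorems. Standard lemmas are proved in the Appendix.

## 2 Sliced Designs and Distributed Least Squares

### 2.1 Sliced spherical designs

Let $d\ge2$, let $\omega$ be the normalized surface measure on $\mathbb S^d$, and let $\Pi_s$ be the spherical polynomials of degree at most $s$. We write $B(x,R)$ for the closed geodesic cap and $\nabla P(x)\in x^\perp\subset\mathbb R^{d+1}$ for the spherical gradient. Unless stated otherwise, $c,C>0$ depend only on $d$ and may change from line to line.

A nonempty finite set $X$ is an *$s$-design* if
$$\frac1{|X|}\sum_{x\in X}P(x)=\int P\,d\omega,\qquad P\in\Pi_s .$$
Its mesh norm is $h_X=\max_z\operatorname{dist}(z,X)$. Its separation radius $q_X$ is half the least distance between two of its points, with $q_X=\infty$ if $|X|=1$.

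Disjoint sets $\Lambda_1,\dots,\Lambda_m$ form a *sliced $(t,T)$-design* if each is a $t$-design and $\Lambda=\bigcup_j\Lambda_j$ is a $T$-design. The name is borrowed from Qian's sliced Latin hypercubes [11]. Throughout, $n_j=|\Lambda_j|$, $n=\min_jn_j$ and $N=\sum_jn_j$.

### 2.2 Distributed least squares

Let $\{Y_{k,\ell}\}$ be an orthonormal basis of spherical harmonics, and let $\hat\phi_k\sim(1+k)^{-2\gamma}$ with $\gamma>d/2$. As in [1], for $0\le r\le1$ put
$$\|f\|_\phi^2=\sum_{k,\ell}\hat\phi_k^{-1}\hat f_{k,\ell}^2,\qquad \|f\|_\psi^2=\sum_{k,\ell}\hat\phi_k^{-r}\hat f_{k,\ell}^2 .$$
The data are $y_x=f^*(x)+\varepsilon_x$, where $\|f^*\|_\phi<\infty$ and the $\varepsilon_x$ are independent, with mean zero and variance at most $\sigma^2$. Given $s\in\mathbb N$ and $\lambda>0$, server $j$ sends
$$g_j=\sum_{k\le s}\sum_\ell\frac{\hat\phi_k}{\hat\phi_k+\lambda}\Big(\frac1{n_j}\sum_{x\in\Lambda_j}y_xY_{k,\ell}(x)\Big)Y_{k,\ell}.$$
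For a nonempty set $\mathcal J$ of servers, let $\Lambda_{\mathcal J}=\bigcup_{j\in\mathcal J}\Lambda_j$, $N_{\mathcal J}=|\Lambda_{\mathcal J}|$ and $\bar g_{\mathcal J}=\sum_{j\in\mathcal J}(n_j/N_{\mathcal J})g_j$.

## 3 Main Results

### 3.1 Existence of sliced designs

**Theorem 1.** *For each $d\ge2$ there are $c_*,C_*>0$ with the following property. For all positive integers $m,n_1,\dots,n_m$, there are disjoint sets $\Lambda_j\subset\mathbb S^d$ with $|\Lambda_j|=n_j$ such that*

1. *every $\Lambda_j$ is a $\lfloor c_*n^{1/d}\rfloor$-design;*
2. *$\Lambda$ is a $\lfloor c_*N^{1/d}\rfloor$-design;*
3. *every $X\in\{\Lambda_1,\dots,\Lambda_m,\Lambda\}$ satisfies $q_X\ge c_*|X|^{-1/d}$ and $h_X\le C_*|X|^{-1/d}$.*

An $s$-design has at least $cs^d$ points [4]. Theorem 1 therefore determines, up to a constant, all sizes for which sliced $(t,T)$-designs exist. When the servers have comparable sizes, all $m+1$ quadrature rules of [1] can have equal weights and optimal degree at once.

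One cannot replace $n$ by $n_j$ in the first assertion. If $m=2$ and both $\Lambda_2$ and $\Lambda$ are $s$-designs, then so is $\Lambda_1$.

The case $m=1$ is the theorem of Bondarenko, Radchenko and Viazovska on well-separated designs [5, 6]. Our proof uses neither that theorem nor the Brouwer degree.

The closest later work concerns nested designs, introduced by Zheng and Zhuang [7]. Jatoi and Zhuang [8] extend a $t$-design of optimal order to a $T$-design of optimal order. Xiao and Zhuang [9] extend any separated set to a well-separated design. In a nested pair the added points form a $t$-design, so these results essentially give the case $m=2$. They also allow the initial set to be prescribed, which we do not. However, their added points form a single part containing a fixed proportion of all the points. In Theorem 1 every part can be small: $m$ may be as large as a constant multiple of $(T/t)^d$. Mohammadpour and Waldron [10] obtain particular weighted designs of higher order as unions of two designs. We know of no earlier result of optimal order that is uniform in the number of parts.

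The experiments in [1] give the servers copies of one design on $\mathbb S^2$, rotated about a common axis. This cannot raise the order of the degree. A $T$-design has a point within $C/T$ of the pole [15] and at most $CN/T^2$ points in that cap [16]. All $m$ copies of the point lie in the cap, so $T\le C\sqrt n$.

### 3.2 Approximation on sliced designs

**Theorem 2.** *Take the sites of Theorem 1 and $0<\lambda\le s^{-2\gamma}$. Suppose either that $\mathcal J=\{1,\dots,m\}$ and $2s\le c_*N^{1/d}$, or that $\mathcal J$ is any nonempty set and $2s\le c_*n^{1/d}$. Then*
$$\bar g_{\mathcal J}=\arg\min_{f\in\Pi_s}\ \frac1{N_{\mathcal J}}\sum_{x\in\Lambda_{\mathcal J}}(f(x)-y_x)^2+\lambda\|f\|_\phi^2,$$
*and, with $C$ depending only on $d$ and $\phi$,*
$$\mathbb E\|\bar g_{\mathcal J}-f^*\|_\psi^2\le Cs^{2r\gamma}\Big(s^{-2\gamma}\|f^*\|_\phi^2+\frac{\sigma^2s^d}{N_{\mathcal J}}\Big).$$

With all servers, $s\sim N^{1/(2\gamma+d)}$ gives the rate $N^{-(1-r)\gamma/(2\gamma+d)}$ of [1] for every $m$. For clean data, $s\sim N^{1/d}$ gives $N^{-(1-r)\gamma/d}$. If some servers fail to report, truncating the functions already received puts one in the second case.

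The estimate is of the standard hyperinterpolation type [17]. What is new is that one set of sites serves both cases. It concerns the band-limited scheme above, and makes no claim about DWRLS with the full kernel.

## 4 A Rounding Approach Based on a Space-Filling Curve

### 4.1 Four standard tools

**Lemma 1.** *There is a map $\Gamma:[0,1]\to\mathbb S^d$ that carries Lebesgue measure to $\omega$ and satisfies $\operatorname{dist}(\Gamma(u),\Gamma(v))\le H|u-v|^{1/d}$, where $H=H(d)$.*

**Lemma 2.** *For each $p\ge1$ there is a graph on $p$ vertices, with degrees at most $4$, such that*
$$\sum_i|v_i|\le C\sum_{\text{edges }ii'}|v_i-v_{i'}|$$
*whenever $v_1,\dots,v_p\in\mathbb R^{d+1}$ have sum zero.*

The next lemma is a multiple-choice form of the Beck–Fiala theorem [12]; see also [13].

**Lemma 3.** *Let $V_1,\dots,V_p$ be finitely valued random vectors in $\mathbb R^D$ with mean zero and $\|V_i\|_1\le A$. There are values $v_i$, each taken by $V_i$ with positive probability, such that $\|\sum_iv_i\|_\infty\le2A$.*

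Put $G_s(x,y)=(1+s\operatorname{dist}(x,y))^{-d-1}$.

**Lemma 4.** *For each $s\in\mathbb N$ there are a $c/s$-separated set $\Xi_s$ and smooth functions $\chi_\xi$ such that, for $P\in\Pi_s$,*
$$\nabla P(x)=\sum_{\xi\in\Xi_s}\chi_\xi(x)\nabla P(\xi),\qquad |\chi_\xi(x)|+s^{-1}|\nabla\chi_\xi(x)|\le CG_s(x,\xi).\tag{1}$$

Write $|P|_s=\sum_{\xi\in\Xi_s}|\nabla P(\xi)|$, and set $\Xi_0=\varnothing$. This is a discrete form of the gradient norm used in [5]. We record four consequences of (1) for $P\in\Pi_s$, $s\ge1$. Integration gives
$$\int|\nabla P|\,d\omega\le Cs^{-d}|P|_s.\tag{2}$$

Suppose that every cap of radius $1/s$ contains at most $A$ of the points $z_a$. Summing over dyadic annuli gives $\sum_aG_s(z_a,\xi)\le CA$. Hence, if $\operatorname{dist}(z_a,z_a')\le\theta/s$ with $\theta\le1$,
$$\sum_a|\nabla P(z_a)|\le CA|P|_s,\qquad\sum_a|\nabla P(z_a)-\nabla P(z_a')|\le CA\theta|P|_s.\tag{3}$$

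In particular, for small $\delta=\delta(d)\le1$ the caps $B(\xi,2\delta/s)$ are disjoint, and
$$|P|_s\le2\sum_{\xi\in\Xi_s}|\nabla P(z_\xi)|\quad\text{whenever }z_\xi\in B(\xi,2\delta/s).\tag{4}$$

Finally, let $\mathcal E_s=\prod_{\xi\in\Xi_s}\xi^\perp$, with norms $\|e\|_1=\sum|e_\xi|$ and $\|e\|_\infty=\max|e_\xi|$. For $e\in\mathcal E_s$ and $\zeta\in L^1[0,1]$ write
$$\langle e,P\rangle=\sum_\xi e_\xi\cdot\nabla P(\xi),\qquad\langle\zeta,P\rangle=\int_0^1\zeta(u)P(\Gamma(u))\,du.$$
Fix an interval $J$ and a point $z\in\Gamma(J)$, and let $\alpha_u$ be a shortest geodesic from $z$ to $\Gamma(u)$. If $\zeta$ is supported in $J$ and has integral zero, then
$$\langle\zeta,P\rangle=\int_J\zeta(u)\int_{\alpha_u}\nabla P(x)\cdot dx\,du.\tag{5}$$
Insert (1) and project each coefficient onto $\xi^\perp$. This gives a linear map $\zeta\mapsto e_J^s(\zeta)\in\mathcal E_s$ with
$$\langle\zeta,P\rangle=\langle e^s_J(\zeta),P\rangle,\qquad\|e_J^s(\zeta)\|_1\le C|J|^{1/d}\|\zeta\|_1.\tag{6}$$

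### 4.2 Cells and compensation

For integers $b\ge2$ and $\nu,k\ge1$, put $M_k=4b^k\nu$ and $\rho_k=M_k^{-1/d}$. The *cells of level $k$* are the intervals $[(i-1)/M_k,i/M_k]$. A *core of level $k$* is a union of $b$ consecutive such cells. Images are always taken under $\Gamma$.

Each cell has an image of diameter at most $H\rho_k$. Comparing measures shows that at most $C(1+R/\rho_k)^d$ of these images meet a cap of radius $R$. Call two cells of level $k$ *close* if their images are at distance less than $\rho_k$. Each cell is then close to at most $C_1$ cells, where $C_1$ does not depend on $b$.

The next proposition corrects a quadrature error by moving mass inside cores.

**Proposition 1.** *One can fix $b=b(d)\ge4C_1$, and then a small $\delta=\delta(d)$, so that the following holds. Let $t,L\ge1$. For each $\xi\in\Xi_t$, let $J_{\xi,1},\dots,J_{\xi,L}$ be cores of level $k$ with images in $B(\xi,\delta/t)$. Then there are functions $\zeta_{\xi,i}(e)$, linear in $e\in\mathcal E_t$, which are supported in $J_{\xi,i}$, constant on its cells and of integral zero, such that*
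$$\sum_{\xi,i}\langle\zeta_{\xi,i}(e),P\rangle=\langle e,P\rangle\quad(P\in\Pi_t),$$
$$\sum_{\xi,i}\|\zeta_{\xi,i}(e)\|_1\le\frac{C\|e\|_1}{\rho_k},\qquad\max_{\xi,i}\|\zeta_{\xi,i}(e)\|_1\le\frac{C\|e\|_\infty}{L\rho_k}.$$

*Proof.* Let $J$ be one of the cores at $\xi$, with cells $I_1,\dots,I_b$. Let $\pi_\xi$ be the orthogonal projection onto $\xi^\perp$, and put $w_i=M_k\int_{I_i}\pi_\xi\Gamma$. We claim that
$$\max_{i,i'}|v\cdot(w_i-w_{i'})|\ge\rho_k\quad\text{for every unit }v\in\xi^\perp .$$
Otherwise $\pi_\xi\Gamma(J)$ lies in a slab of width $(2H+1)\rho_k$ and has diameter at most $Hb^{1/d}\rho_k$. Since $\pi_\xi$ is bi-Lipschitz on $B(\xi,1)$, this gives
$$b\rho_k^d=|J|\le\omega(\Gamma(J))\le Cb^{1-1/d}\rho_k^d$$
with $C$ independent of $b$. Fix $b$ so large that this is false.

By the claim, the convex hull of the $w_i-w_{i'}$ contains the ball of radius $\rho_k$ in $\xi^\perp$. So each $v\in\xi^\perp$ equals $\int\zeta\,\pi_\xi\Gamma$ for a combination $\zeta$ of the functions $M_k(1_{I_i}-1_{I_{i'}})$ with $\|\zeta\|_1\le C|v|/\rho_k$. Choosing $\zeta$ on an orthonormal basis makes it linear in $v$. Let $\zeta^0_{\xi,i}(e)$ be this function for $J=J_{\xi,i}$ and $v=e_\xi/L$.

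The geodesics in (5) stay in $B(\xi,\delta/t)$. There we have
$$\nabla P(x)=\nabla P(\xi)+\sum_{\xi'}\big(\chi_{\xi'}(x)-\chi_{\xi'}(\xi)\big)\nabla P(\xi'),$$
and the coefficients in the sum are bounded by $C\delta G_t(\xi,\xi')$. Therefore $\sum\langle\zeta^0_{\xi,i}(e),P\rangle=\langle e+\mathcal Re,P\rangle$, where $\mathcal R$ is a linear map on $\mathcal E_t$ with
$$|(\mathcal Re)_{\xi'}|\le C\delta\sum_\xi G_t(\xi,\xi')|e_\xi|.$$
For small $\delta$, the operator norm of $\mathcal R$ is at most $1/2$ for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Take $\zeta_{\xi,i}(e)=\zeta^0_{\xi,i}((\mathrm{Id}+\mathcal R)^{-1}e)$. ∎

### 4.3 Exact servers with an almost exact union

Given the sizes $n_j$, set $\nu=\max\{1,\lfloor n/2\rfloor\}$ and write $n_j=p_j\nu+\nu_j$ with $\nu\le\nu_j<2\nu$. Give server $j$ a set $\mathcal A_j$ of $n_j$ labels. Divide it into $p_j$ *standard layers* of size $\nu$ and one further layer of size $\nu_j$. Let $\mathcal A_0$ be the set of all labels, and put $n_0=N$.

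Put $t=\lfloor c_1\nu^{1/d}\rfloor$, where $c_1<1$ is chosen below. If $t\ge1$, then $\nu\ge2$, so $p_j\ge1$ and $n_j\le3p_j\nu$. In that case, place the graph of Lemma 2 on the set of all standard layers. Call an edge *external* if its ends belong to different servers.

**Proposition 2.** *If $c_1=c_1(d)$ is small enough, then for every integer $T\ge0$ there are points $x_a$, $a\in\mathcal A_0$, with the following properties.*

*(a) For $1\le j\le m$, the points of $\mathcal A_j$ form a $t$-design.*

*(b) If $T\ge1$ and $P\in\Pi_T$, then $\big|\sum_aP(x_a)-N\int P\,d\omega\big|\le CT^{-1}|P|_T$.*

*(c) For $0\le j\le m$, the points of $\mathcal A_j$ are $cn_j^{-1/d}$-separated. Every cap of radius $R\in[Cn_j^{-1/d},\pi]$ contains at least $cn_jR^d$ of them.*

*(d) For each external edge and each $\xi\in\Xi_t$ there is a pair of labels, called a contact, with one label from each end of the edge. Its two points lie in $B(\xi,\delta/t)$ at distance at most $HN^{-1/d}$ from each other. Different contacts are disjoint.*

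*Proof.* Each label $a$ will carry a probability density $\mu_a$ on $[0,1]$. In round $k=1,2,\dots$ we confine it to one cell $I_k(a)$ of level $k$. When $t=0$, the contacts, pools and compensation below are omitted.

**Step 1: initial densities.** A density has *level $k$* if it is constant on the cells of level $k$ and is supported in an interval of at most $5b$ such cells, its *window*. It is *fresh* if all cells have mass at most $1/b$ and the cells of a designated core in its window have mass at least $1/(4b)$.

To *adjust* such a density is to add a function that is supported in its core, is constant on cells, and has integral zero and $L^1$ norm at most $1/(8b)$. After at most two adjustments, a fresh density is still nonnegative and has cell masses at most $2/b$.

For the $i$th label of a layer of size $\nu'$, average $\nu'1_{[(i-1)/\nu',\,i/\nu']}$ over each cell of level 1. The interval is between $2b$ and $4b$ cells long, so the result is fresh of level 1. The densities of the layer sum to the constant $\nu'$. Thus, initially,
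$$\sum_{a\in\mathcal A_j}\mu_a=n_j\qquad(0\le j\le m).\tag{7}$$
The image of each initial window has diameter at most $2H\nu^{-1/d}$.

Let $L=L(d)$ be the integer fixed in Step 3. In a standard layer, at least $\nu\,\omega(B(\xi,\delta/(2t)))$ window images meet $B(\xi,\delta/(2t))$. Hence, for small $c_1$, we can choose for each $\xi\in\Xi_t$ a set of $2L+11$ indices whose window images lie in $B(\xi,\delta/t)$. These indices work in every standard layer, and the sets for different $\xi$ are disjoint.

Color the edges of the graph properly with seven colors, and assign seven of the indices at $\xi$ to these colors. The contact for $\xi$ and an external edge consists of the label with the corresponding index in each end layer. Its two labels have the same density.

In one standard layer of each server, the other $2L+4$ indices at $\xi$ give a set of labels called a *pool*. Only labels in pools will be adjusted.

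**Step 2: preparing a round.** At the start of round $k$, every density has level $k$ and is either fresh or adjusted once. For $0\le j\le m$, let $k_j$ be the least $k\ge1$ with $M_k\ge n_j$. Then $n_j\le M_{k_j}\le4bn_j$.

In rounds $k\le k_0$, each contact counts as one *particle*, and so does each remaining label. In later rounds every label is a particle by itself. Labels in one particle will receive the same cell, so their densities stay equal.

At the end of round $k_j$, we declare a *conflict* for every pair of distinct labels of $\mathcal A_j$ whose cells are close. In subsequent rounds these labels lie in different particles, because contacts join different servers and are released after round $k_0$.

At the start of round $k$, choose a maximal family of unsettled conflicts, no two of which involve the same particle. The two particles of each chosen conflict form a *cluster*. Every other particle is a cluster by itself.

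Each cluster admits random cells $I(a)$ of level $k$ such that

- $\mathbb P(I(a)=I)=\int_I\mu_a$ for each of its labels;
- labels in one particle receive the same cell;
- different particles receive cells that are not close.

To see this, let $\mu,\mu'$ be the cell distributions of two particles. By the weighted Hall theorem, it suffices to show $\mu(S)\le\mu'(S')$ for each nonempty set $S$ of cells, where $S'$ consists of the cells that fail to be close to some member of $S$. This is trivial if $S'$ contains all cells. Otherwise one cell is close to all of $S$, so $|S|\le C_1$ and
$$\mu(S)\le 2C_1/b\le1-2C_1/b\le\mu'(S').$$
Any outcome of positive probability thus separates the chosen conflicts, which we then call settled.

Next divide the clusters into two halves, so that every pool has at least $L$ labels in each half. For this, apply Lemma 3 to the vectors that count a cluster's labels in each pool, multiplied by random signs. These vectors have $\ell^1$ norm at most 2, so each pool is split with imbalance at most 4.

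**Step 3: rounding one half.** The two halves are *active* in turn, while the other half rests. For the active clusters take the random cells of Step 2, using their current densities. In each pool fix $L$ resting labels. Their cores all have level $k$ in the first turn and level $k+1$ in the second. Supports never grow, so Proposition 1 applies to these cores for each server.

For an active label $a\in\mathcal A_j$, $j\ge1$, with window $J$, put
$$\eta_a=M_k1_{I(a)}-\mu_a,\qquad e_a=e^t_J(\eta_a),\qquad\tau_a=\eta_a-\sum_{\xi,i}\zeta_{\xi,i}(e_a),$$
using the resting cores of server $j$. The move associated with $a$ has two parts:

- replace $\mu_a$ by $M_k1_{I(a)}$, which is fresh of level $k+1$ with window and core $I(a)$;
- subtract each $\zeta_{\xi,i}(e_a)$ from the density of the corresponding resting label.

The total density of the server changes by $\tau_a$, and
$$\langle\tau_a,P\rangle=0\qquad(P\in\Pi_t).\tag{8}$$

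By (6), $\|e_a\|_1\le C\rho_k$. So, by Proposition 1, the summands defining $\tau_a$ have total $L^1$ norm at most $C$. Each has integral zero, is constant on cells of level $k+1$, and is supported in a fixed interval of length at most $5b/M_k$.

Attach to $a$ a vector with three groups of coordinates, and zeros elsewhere:

- $\rho_k^{-1}e_a$, in coordinates reserved for server $j$;
- the numbers $\int_0^{i/M_{k+1}}\tau_a$ for $0\le i\le M_{k+1}$, once in coordinates reserved for server $j$ and once in coordinates shared by all labels;
- $\rho_k^{-1}$ times the element of $\mathcal E_T$ that represents $\tau_a$, obtained by applying (6) to each summand, in shared coordinates.

This vector is linear in $\eta_a$, so it has mean zero. Its $\ell^1$ norm is at most $C$. For the second group, this holds because the primitive of each summand is bounded by the summand's $L^1$ norm and is nonzero at no more than $5b^2$ grid points.

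Add these vectors within each cluster, which has at most four labels, and choose the outcomes $I_k(a)$ by Lemma 3. Let $\tau^{(j)}$ be the sum of $\tau_a$ over the active labels of $\mathcal A_j$. Then
$$\Big\|\sum_{a\in\mathcal A_j\text{ active}}e_a\Big\|_\infty\le C\rho_k\qquad(1\le j\le m),\tag{9}$$
$$\Big|\int_0^{i/M_{k+1}}\tau^{(j)}\Big|\le C\qquad(0\le j\le m,\ 0\le i\le M_{k+1}),\tag{10}$$
$$|\langle\tau^{(0)},P\rangle|\le C\rho_k|P|_T\qquad(P\in\Pi_T).\tag{11}$$

None of these constants depends on $L$ or $c_1$. By (9), linearity and Proposition 1, the total change of each resting density has $L^1$ norm at most $C/L$. Fix $L$ so that this is at most $1/(8b)$. The change is then an adjustment.

The second half is adjusted at most twice before it is rounded. At the end of the round it is fresh, and the first half has been adjusted once. So the construction continues indefinitely.

**Step 4: the limit and its quadrature error.** The cells $I_k(a)$ are nested and shrink to a point $u_a$. Put $x_a=\Gamma(u_a)$. Then (7) and (8) give (a). The labels of a contact share a cell of level $k_0$, which gives (d).

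The error in (b) is the sum of $\langle\tau^{(0)},P\rangle$ over all turns. By (11), the rounds with $\rho_k\le1/T$ contribute at most $CT^{-1}|P|_T$ in total.

For an earlier round, let $\bar P_i$ be the mean of $P\circ\Gamma$ over the $i$th cell of level $k+1$. Summation by parts and (10) give
$$|\langle\tau^{(0)},P\rangle|\le C\sum_i|\bar P_{i+1}-\bar P_i|.$$
Cells $i$ and $i+1$ have images in $B_i=B(\Gamma(i/M_{k+1}),H\rho_{k+1})$. Let $P_{B_i}$ be the mean of $P$ over this cap. Since $\Gamma$ preserves measure, the $L^1$ Poincaré inequality on caps [23] yields
$$|\bar P_{i+1}-\bar P_i|\le M_{k+1}\int_{B_i}|P-P_{B_i}|\,d\omega\le C\rho_k^{1-d}\int_{B_i}|\nabla P|\,d\omega.$$
The caps $B_i$ have bounded overlap. By (2), the round therefore contributes at most $C\rho_k^{1-d}T^{-d}|P|_T$. Since $d\ge2$, the sum over $\rho_k>1/T$ is geometric and is at most $CT^{-1}|P|_T$. A similar summation over scales is used in [8]. This proves (b).

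**Step 5: quasi-uniformity.** Let $I$ be a cell of level $k$. After round $k$, the mass of $\sum_{a\in\mathcal A_j}\mu_a$ on $I$ equals the number of labels of $\mathcal A_j$ assigned to $I$. By (10), a turn of round $k$ changes this mass by at most $C$. A turn of round $k'<k$ changes it by at most $Cb^{k'+1-k}$, since that change is constant on cells of level $k'+1$. Hence
$$\big|\#\{a\in\mathcal A_j:I_k(a)=I\}-n_j/M_k\big|\le C_2.\tag{12}$$

Apply (12) with $k=k_j$. Each label belongs to two of the sets $\mathcal A_j$, so it is involved in at most $D=\lceil2C_1(1+C_2)\rceil$ conflicts altogether. If an unsettled conflict is passed over in a round, then by maximality another conflict involving one of its two particles is settled. Those particles contain at most four labels. Thus every conflict is settled within $4D+1$ rounds. Any two points of $\mathcal A_j$, whether in conflict or not, are therefore at distance at least
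$$\rho_{k_j+4D+1}\ge cn_j^{-1/d}.$$

For the lower count, take the largest $k\ge1$ with $n_j/M_k\ge2C_2$, if there is one. Then $\rho_k\le Cn_j^{-1/d}$, and every cell of level $k$ receives at least $n_j/(2M_k)$ labels of $\mathcal A_j$. For $R\ge2H\rho_k$, the cap $B(x,R)$ thus contains at least $\frac12n_j\,\omega(B(x,R/2))$ of their points.

If there is no such $k$, then $n_j\le C\nu$. The same bound then holds for $R\ge4H\nu^{-1/d}$, by (7) and the diameters of the initial windows. This proves (c). ∎

## 5 Proofs

### 5.1 Proof of Theorem 1

Put $T=\lfloor c_2N^{1/d}\rfloor$, where $c_2=c_2(d)$ is chosen last. No other constant below depends on $c_2$. Let $\mathbf x=(x_a)$ be given by Proposition 2. Since $\nu\ge n/3$, it suffices to produce a sliced $(t,T)$-design satisfying the third assertion. If $T\le t$, then $\mathbf x$ is already one. Assume $T>t$.

Let $\mathcal P$ be the space of tuples $\mathbf P=(P_0,P_1,\dots,P_m)$ of mean-zero polynomials with
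$$P_0\in\Pi_T,\qquad P_1,\dots,P_m\in\Pi_t,\qquad\sum_{j\ge1}p_jP_j=0.$$
Give it the norm $\|\mathbf P\|=U+V$, where
$$U=NT^{-d}|P_0|_T,\qquad V=\sum_{j\ge1}p_j|P_j|_t.$$
Let $j(a)\ge1$ be the server of label $a$, and put $F_a=P_0+P_{j(a)}$. A configuration $\mathbf z=(z_a)$ defines the linear functional
$$E_{\mathbf z}(\mathbf P)=\sum_aF_a(z_a).$$

If $E_{\mathbf z}=0$ on $\mathcal P$, then all the design conditions hold. Indeed, adding a mean-zero $Q\in\Pi_t$ to $P_0$ and subtracting it from every other $P_j$ leaves each $F_a$ unchanged. So the condition $\sum p_jP_j=0$ is no restriction.

Write $\operatorname{dist}(\mathbf z,\mathbf x)=\max_a\operatorname{dist}(z_a,x_a)$. Fix $\epsilon\in(0,1]$ no larger than a quarter of the separation constant in Proposition 2(c). Configurations within $\epsilon N^{-1/d}$ of $\mathbf x$ retain the separation and mesh norm bounds, with other constants.

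**Lemma 5.** *There is $\kappa=\kappa(d)>0$ such that, for all sufficiently small $c_2$ and all $\mathbf z$ with $\operatorname{dist}(\mathbf z,\mathbf x)\le\epsilon N^{-1/d}$,*
$$S:=\sum_a|\nabla F_a(z_a)|\ge\kappa\|\mathbf P\|\qquad(\mathbf P\in\mathcal P).$$

*Proof.* For small $c_2$, Proposition 2(c) shows that each cap $B(\xi,2\delta/T)$, $\xi\in\Xi_T$, contains at least $cNT^{-d}$ of the $z_a$. Apply (4) to that many disjoint selections of one point per cap. This gives $U\le C\sum_a|\nabla P_0(z_a)|$, which proves the lemma if $t=0$.

Let $t\ge1$. By separation, a cap of radius $1/T$ contains at most $CNT^{-d}$ points. Likewise, a cap of radius $1/t$ contains at most $Cn_jt^{-d}\le Cp_j$ points of server $j$. So (3) gives $\sum_a|\nabla P_{j(a)}(z_a)|\le CV$, and hence
$$U\le C(S+V).\tag{13}$$

For each $\xi\in\Xi_t$, assign the vector $\nabla P_j(\xi)$ to every standard layer of server $j$. These vectors sum to zero. Apply Lemma 2 and sum over $\xi$. Only external edges contribute. Then apply (4) to the difference of the two polynomials on each such edge, using its contacts. We obtain
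$$V\le C\sum_{\text{contacts }(a,a')}|\nabla(P_{j(a)}-P_{j(a')})(z_a)|.$$
Since $P_{j(a)}-P_{j(a')}=F_a-F_{a'}$, each term is at most
$$|\nabla F_a(z_a)|+|\nabla F_{a'}(z_{a'})|+|\nabla F_{a'}(z_{a'})-\nabla F_{a'}(z_a)|.$$
Contacts are disjoint, so the first two terms sum to at most $S$.

For the third, note that $\operatorname{dist}(z_a,z_{a'})\le\theta/T\le\theta/t$ with $\theta=(H+2)c_2$. Apply the second inequality of (3) to $P_0$ and to each $P_j$, with the cap counts above. This gives
$$V\le CS+C\theta(U+V).$$
Together with (13), we get $U+V\le CS+C\theta(U+V)$. For small $c_2$ the last term is absorbed. ∎

We finish with a penalized minimization in the manner of Ekeland [14]. By Proposition 2(a) and (b), the dual norm of $E_{\mathbf x}$ satisfies
$$\|E_{\mathbf x}\|\le CT^{d-1}/N\le Cc_2^{d-1}N^{-1/d}.$$
Choose $c_2$ so that this is at most $\frac12\kappa\epsilon N^{-1/d}$. Let $\mathbf z$ minimize the continuous function
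$$\Phi(\mathbf z)=\|E_{\mathbf z}\|+\frac\kappa2\operatorname{dist}(\mathbf z,\mathbf x)$$
on $(\mathbb S^d)^N$. From $\Phi(\mathbf z)\le\Phi(\mathbf x)$ we get $\operatorname{dist}(\mathbf z,\mathbf x)\le\epsilon N^{-1/d}$, so Lemma 5 applies.

By the Hahn–Banach theorem in the $\ell^1$ sum of the spaces $z_a^\perp$, there are $v_a\in z_a^\perp$ with
$$|v_a|\le\|E_{\mathbf z}\|/\kappa,\qquad\sum_av_a\cdot\nabla F_a(z_a)=-E_{\mathbf z}(\mathbf P)\quad(\mathbf P\in\mathcal P).$$
Move each $z_a$ along the geodesic with velocity $v_a$ for a short time $\beta$. The functional becomes $(1-\beta)E_{\mathbf z}+O(\beta^2)$, and the penalty grows by at most $\beta\|E_{\mathbf z}\|/2$. This contradicts minimality unless $E_{\mathbf z}=0$.

Thus $\mathbf z$ satisfies all the design conditions. It lies within $\epsilon N^{-1/d}$ of $\mathbf x$, so its points are distinct and the third assertion holds. ∎

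### 5.2 Proof of Theorem 2

In both cases $\Lambda_{\mathcal J}$ is a $2s$-design. Hence the $Y_{k,\ell}$ with $k\le s$ are orthonormal for the empirical inner product on $\Lambda_{\mathcal J}$, whose norm we denote by $\|\cdot\|_{\mathcal J}$. Let $\mathcal H$ be the empirical orthogonal projection onto $\Pi_s$, and let $\mathcal G$ be the multiplier $\hat\phi_k/(\hat\phi_k+\lambda)$. The minimization decouples over the coefficients, and its solution is $\mathcal G\mathcal Hy=\bar g_{\mathcal J}$.

Let $P$ be the $L^2$ projection of $f^*$ onto $\Pi_s$, and put $f_1=f^*-P$. Then
$$\bar g_{\mathcal J}-f^*=(\mathcal GP-P)-f_1+\mathcal G\mathcal Hf_1+\mathcal G\mathcal H\varepsilon.$$
Comparing coefficients gives
$$\|\mathcal GP-P\|_\psi^2\le\lambda^{1-r}\|f^*\|_\phi^2,\qquad\|f_1\|_\psi^2\le Cs^{-2(1-r)\gamma}\|f^*\|_\phi^2.$$

A positive quadrature rule of degree $2s$ satisfies $\|Q\|_{\mathcal J}^2\le C(s'/s)^d\|Q\|_{L^2}^2$ for $Q\in\Pi_{s'}$, $s'\ge s$; see [19] or the appendix of [1]. Split $f_1$ into dyadic blocks of degrees. Since $\gamma>d/2$,
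$$\|\mathcal Hf_1\|_{L^2}\le\|f_1\|_{\mathcal J}\le C\sum_{i\ge0}2^{id/2}(2^is)^{-\gamma}\|f^*\|_\phi\le Cs^{-\gamma}\|f^*\|_\phi.$$
Also $\mathbb E\|\mathcal H\varepsilon\|_{L^2}^2\le\sigma^2\dim\Pi_s/N_{\mathcal J}$. Finally, $\|\mathcal GQ\|_\psi\le Cs^{r\gamma}\|Q\|_{L^2}$ for $Q\in\Pi_s$. Combining these bounds proves the theorem. ∎

## Appendix: Proofs of Lemmas 1–4

*Proof of Lemma 1.* Peano's curve onto $[0,1]^d$ preserves measure, is Hölder of exponent $1/d$, and starts at a corner [20]. There is a bi-Lipschitz map with constant Jacobian from the cube onto the ball [21]. The radial equal-area map from the ball onto a closed hemisphere is Lipschitz. The composition of the three starts on the equator. Traverse it backwards on $[0,1/2]$, and traverse its mirror image forwards on $[1/2,1]$. ∎

*Proof of Lemma 2.* For all large even $p$ there is a cubic graph in which every set $S$ of at most $p/2$ vertices has at least $c|S|$ outgoing edges [22]. For large odd $p$ add a pendant vertex, and for bounded $p$ use a path. The same property holds with another absolute constant.

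For real $v_i$, integration over level sets gives $\sum_i|v_i-\operatorname{median}|\le C\sum_{\text{edges}}|v_i-v_{i'}|$. Replacing the median by the mean costs a factor of 2. Apply this to each coordinate. ∎

*Proof of Lemma 3.* Let $w_{i,v}=\mathbb P(V_i=v)$, and call a weight floating if it lies in $(0,1)$. Suppose that $f>0$ weights float. At most $f/2$ indices $i$ have floating weights. Call a coordinate $l$ heavy if $\sum_{(i,v)\text{ floating}}|v(l)|>2A$. Fewer than $f/2$ coordinates are heavy.

Hence some nonzero change of the floating weights preserves every sum $\sum_vw_{i,v}$ and every heavy coordinate of $\sum_{i,v}w_{i,v}v$. Follow this change until another weight reaches 0 or 1, and repeat. Each coordinate stays zero while it is heavy, and changes by at most $2A$ afterwards. ∎

*Proof of Lemma 4.* The components of $\nabla P$ lie in $\Pi_{s+1}$. We use two facts from [18, Chapters 2 and 6].

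First, there is a polynomial $K$ of degree at most $2s+2$ such that $K(x\cdot y)$ reproduces $\Pi_{s+1}$ and
$$|K^{(i)}(\cos\theta)|\le Cs^{d+2i}(1+s\theta)^{-d-2},\qquad i=0,1.$$
Second, there is a positive quadrature rule of degree $3s+3$ on a $c/s$-separated set $\Xi_s$, with weights $w_\xi\le Cs^{-d}$.

Apply the rule to the reproducing formula, and put $\chi_\xi(x)=w_\xi K(x\cdot\xi)$. The gradient bound follows from $|\nabla_xK(x\cdot\xi)|=|K'(\cos\theta)|\sin\theta$, where $\theta=\operatorname{dist}(x,\xi)$. ∎
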